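\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\bff}{\mathrm{bf}}
\newcommand{\pl}{\underline{p}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\title{\textbf{A Short Proof of Root-$N$ Convergence for\\ Breakdown Frontiers without Tangencies}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A breakdown frontier records how far several assumptions can be weakened together before a conclusion is lost. Masten and Poirier study such a frontier for the share of units helped by a binary treatment. Their main limit theorem says that its plug-in estimator converges in distribution at the $\sqrt N$ rate on finite grids. We give a proof of about one page whose only outside inputs are Donsker's theorem and the directional delta method. It treats one term of the frontier by convexity and the other by a linear equation and dominated convergence. As in the original, we require a random sample, finitely many covariate values, positive continuous outcome densities on compact intervals, a sensitivity parameter below the propensity scores, a frontier formula that is not $0/0$, and no tangency between two quantile bounds. We drop the original condition on the number of critical points. We also exclude tangency at the two extreme quantiles, which the original statement allows. A counterexample shows that the theorem is false without some restriction there.
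\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose a researcher wants to conclude that a treatment helps at least half of a population. Random assignment and rank invariance together identify the share who are helped, but either may be in doubt. \citet{MP2020}, henceforth MP, relax the first assumption by an amount $c$ and the second by an amount $t$. For each $c$ they compute the largest $t$ at which their lower bound on this share still supports the conclusion. The resulting curve is their \emph{breakdown frontier}. Inference on it rests on their theorem 2, which says that the plug-in estimator has a limit distribution at the $\sqrt N$ rate, jointly over finite grids.\footnote{Numbers of MP's results and assumptions refer to arXiv:1705.04765.}

The difficulty is that the frontier is not a smooth function of the data distribution. It involves a supremum and the length of the set on which one quantile bound exceeds another. The bounds themselves have kinks and depend on estimated propensity scores. MP handle this in eight lemmas, which build on published differentiability results for the quantile map, the supremum, and the pre-rearrangement operator. In this paper we give a direct proof that uses none of those results.

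\subsection*{The argument}

The proof rests on three observations.
\begin{enumerate}
\item Written in terms of the \emph{joint} distribution of the data, the equation defining a quantile bound is linear in that distribution. A single expansion of this equation accounts for the estimated cdf, the estimated propensity score, and the inversion. No limit theory for conditional cdfs or for compositions is needed.

\item The kinks inside the supremum all bend the same way, so that term is a convex function of smooth quantities. Its difference quotients are monotone and hence converge. We never need to locate a maximizer.

\item A perturbation of size $\varepsilon$ can reverse the order of the two quantile bounds only within $O(\varepsilon)$ of a point where they meet. Magnifying these windows by $1/\varepsilon$ turns the difference quotient into the integral of a bounded function over a fixed interval. Dominated convergence then covers smooth crossings, kinks, and endpoints at once.
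\end{enumerate}
Each technique is classical. Appendix \ref{sec:lit} gives credits and compares our proof with earlier work.

\subsection*{Scope}

Theorem \ref{thm:main} concerns MP's estimator and has their conclusion. It keeps their setting: a random sample, discrete covariates, positive continuous densities on compact supports, values of $c$ below the propensity scores, and a well defined frontier. Of their conditions on the quantile bounds, we keep only the one that rules out tangency.

One correction is necessary. MP rule out tangency at quantile levels in $(0,1)$, and we do so on $[0,1]$. This changes nothing unless the two outcome supports have the same lower endpoint or the same upper endpoint. Even then it excludes at most two values of $c$ per covariate cell. We therefore do not prove MP's statement word for word. Section \ref{sec:ends} shows that, read literally, it is false, and describes how much endpoint tangency can be allowed.

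\section{Model and frontier}\label{sec:model}

\subsection*{Setup}

We observe a treatment $X\in\{0,1\}$, covariates $W$, and the outcome $Y=XY_1+(1-X)Y_0$, where $Y_1$ and $Y_0$ are potential outcomes. Write $p_{x|w}=\Prob(X=x\mid W=w)$.

\begin{assumption}\label{a:density}
$W$ has finite support. For each $x\in\{0,1\}$ and each $w$ in that support, $p_{x|w}>0$, and $Y\mid X=x,W=w$ is supported on a compact interval $S_{xw}$, on which it has a continuous and positive density.
\end{assumption}

This is implied by MP's assumptions A1, A4, and A5.\footnote{The smoothness in their A5 must be read on the support, since a density that is bounded away from zero on a compact support cannot be continuous on all of $\R$.} Like them, we fix finite grids $\mathcal C\subset[0,\min_{x,w}p_{x|w})$ and $\mathcal P\subset[0,1]$. We describe the data distribution by the family $H=(H_{xw})$, where
\[
H_{xw}(y)=\Prob(Y\le y,\,X=x,\,W=w),\qquad y\in[-\infty,\infty].
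\]
The probabilities $\pi_{xw}=H_{xw}(\infty)$ and $q_w=\pi_{0w}+\pi_{1w}$ are linear in $H$.

\subsection*{Bounds on cdfs and quantiles}

Fix $w$ and $c\in\mathcal C$, drop them from the notation, and put $\gamma=cq_w$. Then $\gamma<\min\{\pi_0,\pi_1\}$. MP's lower bound on the cdf of $Y_0\mid W=w$ and upper bound on the cdf of $Y_1\mid W=w$ are
\begin{equation}\label{eq:G}
G_0=\max\left\{\frac{H_0}{\pi_0+\gamma},\ \frac{H_0-\gamma}{\pi_0-\gamma}\right\},
\qquad
G_1=\min\left\{\frac{H_1}{\pi_1-\gamma},\ \frac{H_1+\gamma}{\pi_1+\gamma}\right\}.
\end{equation}
We have only multiplied their numerators and denominators by $q_w$. Solving for $H_x$ gives $H_x(y)=\ell_x(G_x(y);H)$, where
\[
\ell_x(u;H)=\pi_xu+(-1)^x\gamma\min\{u,1-u\}.
\]
This function is linear in $H$, and it increases strictly from $0$ to $\pi_x$ as $u$ runs over $[0,1]$. Hence the quantile bounds $Q_x=G_x^{-1}$ are
\begin{equation}\label{eq:Q}
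Q_x(u)=\min\{y:H_x(y)\ge\ell_x(u;H)\},\qquad 0<u<1.
\end{equation}

\subsection*{The breakdown frontier}

Let $\Delta=Q_1-Q_0$ and define\footnote{In MP's notation $V=1-\overline P(c\mid w)$. They write $M$ as the positive part of the supremum over $S_0\cap S_1$. This is the same number, because outside that interval $G_0-G_1$ is either nonpositive or no larger than at the nearer endpoint. The same is true of the estimator almost surely, since no observation falls on an endpoint. For disjoint supports both definitions give $0$ or $1$, according to the order of the supports.}
\begin{equation}\label{eq:VM}
V=\int_0^1\ind\{\Delta(u)>0\}\,du,
\qquad
M=\sup_{y\in\R}\,\big(G_0(y)-G_1(y)\big).
\end{equation}
If $G_1(y)<u<G_0(y)$ then $Q_0(u)\le y<Q_1(u)$. So $V\ge M$, for any pair of cdfs.

Let $\bar V=\sum_wq_wV_w$ and $\bar M=\sum_wq_wM_w$; both depend on $c$. MP's lower bound on $\Prob(Y_1>Y_0)$ is $(1-t)\bar V+t\bar M$. Appendix \ref{sec:ident} discusses this bound, but the limit theory uses only the formulas. Setting the bound equal to $\pl$ and solving for $t$ gives their frontier for the conclusion $\Prob(Y_1>Y_0)\ge\pl$:
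\begin{equation}\label{eq:BF}
\bff(c,\pl)=\frac{\bar V-\pl}{\bar V-\bar M},
\qquad
\BF(c,\pl)=\min\{\max\{\bff(c,\pl),0\},1\}.
\end{equation}
We read a nonzero number divided by zero as $\pm\infty$, with the sign of the numerator. Thus the frontier is \emph{well defined} unless the ratio is $0/0$.

\section{Estimation and limit theory}\label{sec:limit}

\begin{assumption}\label{a:iid}
The observations $(Y_i,X_i,W_i)$, $i=1,\dots,N$, are independent copies of $(Y,X,W)$.
\end{assumption}

Let $\widehat H_{xw}(y)=N^{-1}\sum_i\ind\{Y_i\le y,X_i=x,W_i=w\}$. A hat on any other quantity means that it is evaluated at $\widehat H$. In particular, $\widehat{\BF}$ is MP's estimator.

Let $\D$ be the space of bounded functions of $(y,x,w)$ with the supremum norm, and let $\D_0$ consist of those that are continuous in $y\in[-\infty,\infty]$. Formulas \eqref{eq:G}--\eqref{eq:VM} make sense on the set $\D_1$ of families whose $(x,w)$ component is the distribution function of a finite measure on $S_{xw}$, with $cq_w<\pi_{xw}$ for all $c\in\mathcal C$. The event $\widehat H\notin\D_1$ has vanishing probability, so the definition of the estimators on it is immaterial. There we set them to their population values.

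\begin{definition}\label{def:diff}
A map $\phi:\D_1\to\R^j$ is \emph{Hadamard directionally differentiable} at $H$, tangentially to $\D_0$, if there is a continuous $\phi':\D_0\to\R^j$ such that
\[
\frac{\phi(H^n)-\phi(H)}{\varepsilon_n}\to\phi'(h)
\]
whenever $\varepsilon_n\downarrow0$, $H^n\in\D_1$, and $(H^n-H)/\varepsilon_n\to h\in\D_0$. We abbreviate this to \emph{differentiable}.
\end{definition}

We use two published results.
\begin{itemize}
\item \emph{Donsker's theorem} \citep[theorem 19.3 and example 19.6]{vdV1998}. Under \ref{a:density} and \ref{a:iid}, $\sqrt N(\widehat H-H)\rightsquigarrow\mathbf Z$ in $\D$, where $\mathbf Z$ is a tight Gaussian process with paths in $\D_0$. This is the theorem for a single empirical cdf, after the finitely many $S_{xw}$ are translated to disjoint intervals.

\item \emph{The directional delta method} (\citealp{Shapiro1991}; \citealp{Dumbgen1993}; \citealp[theorem 2.1]{FS2019}). Let $\D$ be any Banach space, with subsets $\D_0$ and $\D_1$. Suppose $\widehat H$ takes values in $\D_1$, $\sqrt N(\widehat H-H)$ converges weakly to a tight $\mathbf Z$ with values in $\D_0$, and $\phi$ is differentiable. Then $\sqrt N(\phi(\widehat H)-\phi(H))\rightsquigarrow\phi'(\mathbf Z)$.
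\end{itemize}
So our task is to differentiate $M$ and $V$. The first needs no further assumption.

\begin{lemma}\label{lem:M}
Under \ref{a:density}, $M$ is differentiable for each $w$ and $c\in\mathcal C$.
\end{lemma}

Next consider $V$. By \ref{a:density} and \eqref{eq:Q}, each $Q_x$ extends continuously to $[0,1]$ and is continuously differentiable on $[0,1/2]$ and on $[1/2,1]$. Call $(v,\sigma)$ a \emph{side} if $\Delta(v)=0$, $\sigma\in\{-1,1\}$, and $v+\sigma s\in[0,1]$ for small $s>0$. An interior zero has two sides and an endpoint zero has one. The slope on a side is
\[
d_{v,\sigma}=\lim_{s\downarrow0}\frac{\Delta(v+\sigma s)}{s}.
\]

\begin{assumption}\label{a:slope}
For each $w$ and $c\in\mathcal C$:
\begin{enumerate}
\item $d_{v,\sigma}\neq0$ on every side with $v\in(0,1)$.
\item $d_{v,\sigma}\neq0$ on every side with $v\in\{0,1\}$.
\end{enumerate}
\end{assumption}

Part 1 is MP's A6.2(b), at the threshold $z=0$ that defines the frontier. We do not use their A6.2(a), nor their A6.1, which allows only finitely many critical points. Part 2 is the correction mentioned in the introduction. We have $\Delta(0)=0$ only if $S_0$ and $S_1$ have the same lower endpoint $a$, and then
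\[
d_{0,1}=\frac{\pi_1-cq_w}{H_1'(a)}-\frac{\pi_0+cq_w}{H_0'(a)}.
\]
This vanishes for at most one $c$. The same is true at the upper endpoint.

\begin{lemma}\label{lem:V}
Under \ref{a:density} and \ref{a:slope}, $V$ is differentiable for each $w$ and $c\in\mathcal C$. Its derivative is the finite sum over sides
\begin{equation}\label{eq:Vprime}
V'(h)=\sum_{(v,\sigma)}\frac{k(v)}{|d_{v,\sigma}|}\,\ind\{k(v)\,d_{v,\sigma}<0\},
\end{equation}
where $k=k_1-k_0$ and
\[
k_x(u)=\frac{\ell_x(u;h)-h_x(Q_x(u))}{H_x'(Q_x(u))}.
\]
\end{lemma}

The two lemmas give the limit theorem.

\begin{theorem}\label{thm:main}
Let \ref{a:density}--\ref{a:slope} hold, and let the frontier be well defined on $\mathcal C\times\mathcal P$. Then $\BF$ is differentiable at $H$, and
\[
\sqrt N\big(\widehat{\BF}-\BF\big)\rightsquigarrow\BF'(\mathbf Z),
\]
a tight random element of $\ell^\infty(\mathcal C\times\mathcal P)$.
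\end{theorem}

The proofs, including a formula for $\BF'$, are in appendix \ref{sec:proofs}.

\section{Tangency at the extreme quantiles}\label{sec:ends}

This section explains why \ref{a:slope}.2 cannot simply be deleted. It is not used in the proof of theorem \ref{thm:main}.

Near a common lower endpoint, the sampling error in $\Delta(u)$ is of order $\sqrt{u/N}$. If $\Delta(u)=u^\alpha$, we should therefore expect its sign to be uncertain on an interval of length $N^{-1/(2\alpha-1)}$. This is of larger order than $N^{-1/2}$ when $\alpha>3/2$. The next result makes this calculation rigorous.

\begin{proposition}\label{prop:ends}\hfill
\begin{enumerate}
\item For every $\alpha>3/2$ there is a model with $\Delta(u)=u^\alpha$ and $\bar V>\bar M$ that satisfies MP's assumptions A1--A6, and in which $\sqrt N(\widehat{\BF}-\BF)$ is not bounded in probability.

\item Keep the hypotheses of theorem \ref{thm:main}, but weaken \ref{a:slope}.2 as follows: if $v\in\{0,1\}$ and $\Delta(v)=0$, then $|\Delta(u)|/|u-v|^{3/2}\to\infty$ as $u\to v$. Then $\sqrt N(\widehat{\BF}-\BF)$ still converges weakly to a tight element of $\ell^\infty(\mathcal C\times\mathcal P)$.
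\end{enumerate}
\end{proposition}

Thus the exponent $3/2$ in part 2 cannot be increased. We do not study contact of order exactly $3/2$.

\section{Conclusion}

In the absence of tangencies, the limit theorem for MP's frontier reduces to two elementary facts. Difference quotients of convex functions converge, and bounded pointwise convergence passes through an integral over a fixed interval. We have stayed with their finite grids, discrete covariates, and compact supports, and we have not revisited their bootstrap.

\appendix

\section{Related literature}\label{sec:lit}

We begin with the object being estimated. Breakdown points for identification are due to \citet{HM1995}, and inference on them to \citet{KS2013}. The bounds \eqref{eq:G} and \eqref{eq:Q} come from \citet{MP2018}. The term $M$ is the bound of \citet{Makarov1982}, which \citet{FP2010} applied to treatment effects. The frontier, its estimator, and the plan of using the directional delta method are all MP's. We know of no other proof of their theorem. \citet{MPZ2024} allow continuous covariates, but they study average and quantile effects with parametric first steps.

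Next consider the supremum. MP split $M$ into four smooth branches and differentiate each by extending a lemma from the working paper version of \citet{FS2019}. \citet{CCR2020} compute derivatives of suprema in general, and \citet{FGP2023} study uniform inference for such value functions. We keep MP's use of the smooth fractions in \eqref{eq:G}. The theorem only requires that a derivative exist, however, and for a convex Lipschitz function this is classical; see \citet{Shapiro1990}. We include the short argument.

For $V$, MP derive limits first for conditional cdfs, then for their inverses, and then for those inverses composed with an estimated index. They next apply proposition 2 of \citet{CFG2010}, extended to a kink by a change of variables and an analysis of cases. Our linear equation merges the first three steps. We invert it by the usual sandwich between left and right limits, as in \citet[section 21.1]{vdV1998}. The idea of localizing at the zeros of $\Delta$ is in \citet{CFG2010}. Because we use shrinking windows, we need neither local monotonicity nor a local inverse of $\Delta$.

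Finally, when $c=0$ and there are no covariates, $\widehat V$ is Galton's rank order statistic and $\widehat M$ is the one-sided Kolmogorov--Smirnov statistic. \citet{AE2017} obtain the limit of the former under a single crossing. The two are compared in \citet{dB2018}, where the inequality $M\le V$ appears. That higher order contact and contact at the ends of the supports can change the limit theory of Galton's statistic is shown in \citet{dB2021}. Proposition \ref{prop:ends} is an instance of this known phenomenon. We include a direct proof because of its consequence for MP's statement.

\section{The identification bound}\label{sec:ident}

MP's other theorem, their theorem 1, gives the frontier its interpretation. We do not use it above. Here we verify the inequality that this interpretation needs, and note that the sharpness claim in that theorem can fail.

MP assume that the potential outcomes are continuously distributed, that $|\Prob(X=x\mid Y_x,W=w)-p_{x|w}|\le c$, and that the copula of $(Y_1,Y_0)\mid W=w$ is a mixture with weight $1-t$ on the comonotone copula. Let $F_x$ be the cdf of $Y_x\mid W=w$ and put $u=F_x(y)$. Integrating the inequality over $\{Y_x\le y\}$ and over its complement gives
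\[
|H_x(y)-\pi_xu|\le\gamma\min\{u,1-u\}.
\]
Since $H_x=\ell_x(G_x;H)$, it follows that $F_1\le G_1$ and $F_0\ge G_0$. Under the comonotone copula, the event $Y_1>Y_0$ has conditional probability $\int_0^1\ind\{F_1^{-1}>F_0^{-1}\}\,du\ge V$. Under any copula it has conditional probability at least $\sup_y(F_0(y)-F_1(y))\ge M$. Mixing and averaging over $w$ yields
\[
\Prob(Y_1>Y_0)\ge(1-t)\bar V+t\bar M.
\]

To see that this need not be sharp, take no covariates, $\Prob(X=1)=1/2$, $c=1/4$, and $t=1$. Let $Y\mid X=0$ be uniform on $[0,1]$ and $Y\mid X=1$ be uniform on $[1/2,3/2]$. By \eqref{eq:G}, $G_0-G_1$ equals $1/3$ at $y=1/2$ and at $y=1$, is convex between these points, and is smaller outside. So the bound is $1/3$. But MP's support assumption A1.2 forces $Y_0\le1$ and $Y_1\ge1/2$. Hence every admissible model has
\[
\Prob(Y_1>Y_0)\ge\Prob(X=0,\,Y<1/2)+\Prob(X=1,\,Y>1)=1/2.
\]
The frontier \eqref{eq:BF} can therefore be conservative. For unrestricted copulas, \citet{MPR2025} obtain sharp bounds by applying Makarov's bound within each treatment group.

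\section{Proofs}\label{sec:proofs}

\subsection*{Proofs for section \ref{sec:limit}}

Throughout, $H^n=H+\varepsilon_nh+o(\varepsilon_n)$ is a sequence as in definition \ref{def:diff}, and a superscript $n$ denotes evaluation at $H^n$. All remainders are uniform in $y$ and in $u\in(0,1)$.

\begin{proof}[Proof of lemma \ref{lem:M}]
Let $g=(g_1,\dots,g_4)$ be the four fractions in \eqref{eq:G}, viewed as functions of $y$. Then
\[
M=\Phi(g)=\sup_y\big(\max\{g_1(y),g_2(y)\}-\min\{g_3(y),g_4(y)\}\big),
\]
and $\Phi$ is convex and $2$-Lipschitz in the supremum norm. The numerators and denominators of the fractions are linear in $H$, and the denominators are positive numbers. So the quotient rule gives $g^n=g+\varepsilon_n\dot g+o(\varepsilon_n)$, where $\dot g$ is a bounded linear function of $h$. Hence
\[
\frac{M^n-M}{\varepsilon_n}=\frac{\Phi(g+\varepsilon_n\dot g)-\Phi(g)}{\varepsilon_n}+o(1).
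\]
The quotient on the right is monotone in $\varepsilon_n$ by convexity, and it is at most $2\|\dot g\|$ in absolute value. So it converges. It is $2$-Lipschitz in $\dot g$ for every $n$, so the limit is continuous in $h$.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:V}]
Let $y_n=Q_x^n(u)$, which lies in $S_x$. By \eqref{eq:Q},
\[
H_x^n(y_n-)\le\ell_x(u;H^n)\le H_x^n(y_n).
\]
Since $H_x$ and $h_x$ are continuous, both outer terms equal $H_x(y_n)+\varepsilon_nh_x(y_n)+o(\varepsilon_n)$. By linearity the middle term equals $H_x(Q_x(u))+\varepsilon_n\ell_x(u;h)+o(\varepsilon_n)$. Therefore
\[
H_x(y_n)-H_x(Q_x(u))=\varepsilon_n\big(\ell_x(u;h)-h_x(y_n)\big)+o(\varepsilon_n).
\]
Apply the mean value theorem on the left. As $H_x'$ is bounded away from zero on $S_x$, we get $y_n-Q_x(u)=O(\varepsilon_n)$. Uniform continuity of $H_x'$ and $h_x$ on $S_x$ then gives $y_n-Q_x(u)=\varepsilon_nk_x(u)+o(\varepsilon_n)$. Thus
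\begin{equation}\label{eq:expand}
\Delta^n=\Delta+\varepsilon_nk+o(\varepsilon_n),
\end{equation}
and $k$ is continuous on $[0,1]$.

Let $\mathcal U$ be the set of zeros of $\Delta$ in $[0,1]$. If it is empty, then $V^n=V$ eventually and we are done. Otherwise \ref{a:slope} and compactness imply that $\mathcal U$ is finite and that $|\Delta(u)|\ge\kappa\dist(u,\mathcal U)$ on $[0,1]$ for some $\kappa>0$. Put $L=(\|k\|+1)/\kappa$. For large $n$, \eqref{eq:expand} shows that $\Delta^n$ and $\Delta$ have the same sign except within distance $L\varepsilon_n$ of a zero, and these windows are disjoint. On each side substitute $u=v+\sigma\varepsilon_ns$:
\[
\frac{V^n-V}{\varepsilon_n}
=\sum_{(v,\sigma)}\int_0^L\left(\ind\left\{\frac{\Delta^n(v+\sigma\varepsilon_ns)}{\varepsilon_n}>0\right\}-\ind\left\{\frac{\Delta(v+\sigma\varepsilon_ns)}{\varepsilon_n}>0\right\}\right)ds.
\]
The two fractions inside the indicators tend to $d_{v,\sigma}s+k(v)$ and $d_{v,\sigma}s$. Each limit vanishes for at most one $s$. By dominated convergence,
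\[
\frac{V^n-V}{\varepsilon_n}\to\sum_{(v,\sigma)}\int_0^L\big(\ind\{d_{v,\sigma}s+k(v)>0\}-\ind\{d_{v,\sigma}s>0\}\big)\,ds.
\]
Since $|k(v)/d_{v,\sigma}|<L$, this equals \eqref{eq:Vprime}. Each term there is a multiple of the positive or negative part of $k(v)$, and so is continuous in $h$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
Fix $(c,\pl)$. By lemmas \ref{lem:M} and \ref{lem:V} and the product rule, $\bar V$ and $\bar M$ are differentiable. If $\bar V>\bar M$, the quotient rule gives
\[
\bff'=\frac{(1-\bff)\,\bar V'+\bff\,\bar M'}{\bar V-\bar M}.
\]
Truncation to $[0,1]$ is piecewise linear, so $\BF$ is differentiable too. Its derivative is $\bff'$ if $0<\bff<1$, $\max\{\bff',0\}$ if $\bff=0$, $\min\{\bff',0\}$ if $\bff=1$, and zero otherwise.

If $\bar V=\bar M$, the numerator in \eqref{eq:BF} is nonzero by hypothesis. Since $\bar V^n\ge\bar M^n$, the ratio $\bff^n$ tends to the infinite value $\bff$. So $\BF^n=\BF$ eventually, and the derivative is zero.

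The grid is finite, so the vector of all values $\BF(c,\pl)$ is defined near $H$ and differentiable at $H$. Donsker's theorem and the delta method finish the proof.
\end{proof}

\subsection*{Proofs for section \ref{sec:ends}}

Both parts of proposition \ref{prop:ends} use the sample averages
\[
T_x(y,u)=\widehat H_x(y)-\ell_x(u;\widehat H).
\]
By linearity $\Exp T_x(y,u)=H_x(y)-H_x(Q_x(u))$. By \eqref{eq:Q}, when $\widehat H\in\D_1$ we have $T_x(y,u)\ge0$ if and only if $\widehat Q_x(u)\le y$.

\begin{proof}[Proof of proposition \ref{prop:ends}, part 1]
Take no covariates and $\mathcal C=\{0\}$. Let $U$ be uniform on $[0,1]$, let $X$ be an independent fair coin, and set $Y_0=U$ and $Y_1=U+U^\alpha$. The two densities are continuous and positive on their supports. Both quantile differences in MP's A6 equal $u^\alpha$, which has no critical point in $(0,1)$. So all their assumptions hold. Here $V=1$. Also $M<1$, because the supremum is attained and $G_1>0$ wherever $G_0>0$. Take $\pl=(1+M)/2$, so that $\BF=1/2$.

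Suppose $\widehat{\BF}-1/2=O_p(N^{-1/2})$. Then $(1-\widehat{\BF})\widehat V+\widehat{\BF}\,\widehat M=\pl$ with probability tending to one. Lemma \ref{lem:M} and the delta method give $\widehat M-M=O_p(N^{-1/2})$. Hence $1-\widehat V=O_p(N^{-1/2})$. We show that this is false.

Let $b_N=N^{-1/(2\alpha-1)}$, fix $s\in(0,1)$, and put $u=sb_N$ and $T_x=T_x(u,u)$. Then
\[
\Exp T_0=0,\qquad \Exp T_1\sim-u^\alpha/2,\qquad \Var T_x\sim u/(2N).
\]
The two averages are uncorrelated, because $\Exp T_0=0$ and each observation contributes to only one of them. Their summands are bounded and $Nu\to\infty$. By the Lindeberg central limit theorem, $\sqrt{2N/u}\,(T_0,T_1)$ converges to a pair of independent normal variables with unit variances and means $0$ and $-s^{\alpha-1/2}/\sqrt2$. So the event $T_0<0\le T_1$ has limiting probability at least $\frac12\Prob(\mathcal N(0,1)\ge1/\sqrt2)>0.11$. On this event $\widehat Q_1(u)\le u<\widehat Q_0(u)$, provided $\widehat H\in\D_1$.

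Let $R_N=\int_0^1\ind\{\widehat\Delta(sb_N)\le0\}\,ds$. By Fatou's lemma, $\Exp R_N>0.1$ for large $N$. Since $R_N\le1$, this gives $\Prob(R_N>0.05)>0.05$. But $1-\widehat V\ge b_NR_N$ and $\sqrt N\,b_N\to\infty$, a contradiction.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:ends}, part 2]
Let $E_\delta$ be the set of $u\in(0,1)$ at distance at most $\delta$ from an endpoint zero of $\Delta$. For small $\delta$ it contains no zero. Define $V_\delta$ like $V$, but with the indicator held at its population value on $E_\delta$. At $H$ the two functionals agree. The proof of lemma \ref{lem:V}, applied outside $E_\delta$, shows that $V_\delta$ is differentiable. Its derivative is the sum \eqref{eq:Vprime} over interior zeros, which does not depend on $\delta$. We claim that
\begin{equation}\label{eq:ends}
\lim_{\delta\downarrow0}\ \sup_N\ \sqrt N\,\Exp|\widehat V-\widehat V_\delta|=0.
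\end{equation}
Granting this, testing against bounded Lipschitz functions shows that $\sqrt N(\widehat V-V,\widehat M-M,\widehat q-q)$ has the same limit law as it does with $\widehat V_\delta$ in place of $\widehat V$, jointly over $w$ and $c$. The proof of theorem \ref{thm:main} shows that $\BF$ is a differentiable function of this finite vector, on the set where $V\ge M$. The delta method then gives the result.

To prove \eqref{eq:ends}, suppose $\Delta(0)=0$, so that $S_0$ and $S_1$ have the same lower endpoint. Below, $K$ denotes constants that do not depend on $u$, $\delta$, or $N$. For $u\le\delta$ let $y=(Q_0(u)+Q_1(u))/2$ and $T_x=T_x(y,u)$. For small $\delta$ the point $y$ lies in both supports, so \ref{a:density} gives $|\Exp T_x|\ge|\Delta(u)|/K$ and $H_x(y)\le Ku$. Each summand of $T_x$ is the indicator of an event of probability $H_x(y)$, minus a variable bounded by $2u$. Hence $\Var T_x\le Ku/N$.

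If both $T_x$ have the signs of their means, then $\widehat\Delta(u)$ has the sign of $\Delta(u)$. Let $r_\delta=\inf_{0<u\le\delta}|\Delta(u)|/u^{3/2}$. By Chebyshev's inequality, a sign error at $u$ has probability at most $Ku/(N\Delta(u)^2)\le K/(Nr_\delta^2u^2)$. So the expected length of the set of sign errors in $(0,\delta]$ is at most
\[
\int_0^\infty\min\left\{1,\frac{K}{Nr_\delta^2u^2}\right\}du=\frac{2\sqrt K}{r_\delta\sqrt N}.
\]
By hypothesis $r_\delta\to\infty$ as $\delta\downarrow0$. A zero at $1$ is handled in the same way, with $1-u$ in place of $u$ and the events $\{Y>y\}$ in place of $\{Y\le y\}$. This proves \eqref{eq:ends}.
\end{proof}

\end{document}
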